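# Learning Random Automata When the Words Are Not Quite Uniform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng recently showed that a random binary automaton with $n$ states can be learned in polynomial time from uniform words, each labeled by one acceptance bit. We ask how uniform the words have to be. Suppose they come from an unknown distribution, chosen with knowledge of the automaton, at squared Hellinger distance at most $\kappa$ from uniform. We give a learner with error $O(\kappa)+\epsilon$ whose running time is $2^{O(n\kappa)}$ times a polynomial. If in addition each word has probability within a factor $1\pm\frac13$ of uniform, the error is $\epsilon$.

Conversely, for $C\log n\le n\kappa\le n^{1/9}$ we construct such distributions on which statistical-query algorithms need cost $2^{\Omega(n\kappa)}$ even for weak learning, although every label is correct. The threshold for efficient statistical-query learning is therefore $\kappa\asymp(\log n)/n$. In particular, multiplying word probabilities by factors $1\pm n^{-\alpha}$ is harmless for $\alpha\ge1/2$ and can hide the automaton for every $\alpha<1/2$.

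## 1. Introduction

Suppose that whoever supplies the training words for an automaton knows the automaton and may slightly favor some words over others. For a random automaton, the two extremes are understood. If the supplier is unrestricted, statistical queries cannot learn efficiently, as shown by Angluin, Eisenstat, Kontorovich and Reyzin [2]. If the words are exactly uniform, Cheng [5] gives a polynomial-time learner, answering a question of Fish and Reyzin [9]. The baseline version of that learner estimates its suffix means to accuracy $n^{-120}$, so its analysis leaves very little room for bias in the words. We locate the transition between these extremes.

**Model.** The entries of $f_0,f_1:[n]\to[n]$ are independent and uniform. The accepting signs $\xi:[n]\to\{\pm1\}$ are independent and fair. Together they form the *target*. For a word $W\in\{0,1\}^m$, let $X_t$ be the state reached from the start after $t$ letters, and put $Y=\xi(X_m)$. Unless marked otherwise, expectations, norms and inner products of functions of $W$ refer to uniform words. Logarithms are natural, and $n$ is sufficiently large.

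A *source* draws $W$ from a distribution $D$ with density $p$ relative to uniform. It reports a label $y$, equal to $-Y$ with probability $\eta(W)\in[0,1]$ and to $Y$ otherwise. Both $p$ and $\eta$ are unknown and may depend on the target. The *distortion* of the source is

$$\mathbb E(\sqrt p-1)^2+\mathbb E\,\eta^2 .$$

Our main interest is in correct labels, $\eta=0$. The distortion is then the squared Hellinger distance, which is at most the Kullback–Leibler divergence and at most $\chi^2=\mathbb E(p-1)^2$. The *risk* of a predictor $\widehat f$ is $\Pr_D(\widehat f(W)\ne Y)$.

A statistical query [13] of tolerance $\theta$ specifies a function $\phi(W,y)\in[-1,1]$ and receives its mean under the source to within $\theta$.

**Theorem 1 (Learning from a distorted source).** *There are an absolute constant $C$, an algorithm, and a set of targets of probability $1-o(1)$ with the following property. Fix a target in this set, any start, any $m\ge1$, any $\epsilon,\gamma\in(0,1/2)$ and any source of distortion at most $\kappa$. Given $n,m,\kappa,\epsilon,\gamma$ and independent examples, the algorithm runs in time*

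$$2^{Cn\kappa}\,\mathrm{poly}\bigl(n,m,1/\epsilon,\log(2/\gamma)\bigr)$$

*and, with probability at least $1-\gamma$, returns a predictor of risk at most $C\kappa+\epsilon$. If the labels are correct and $|p-1|\le1/3$ everywhere, a variant has risk at most $\epsilon$ within the same time bound.*

Both algorithms use the data only through statistical queries, whose number and inverse tolerance obey the same bound. The first guarantee also holds for accepting sets chosen after the table, with $2^{Cn\kappa/\epsilon}$ in place of $2^{Cn\kappa}$.

**Theorem 2 (Hiding the automaton with correct labels).** *There are absolute constants $c,C>0$ such that the following holds for a prescribed start, $m\ge n^{1/4}$ and $C\log n\le n\kappa\le n^{1/9}$. Each target can be assigned a source with correct labels and*

$$\mathbb E(p-1)^2\le\kappa,\qquad \max|p-1|\le \frac{C(n\kappa)^2\log n}{\sqrt n},$$

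*together with a valid statistical-query oracle. Any algorithm making at most $e^{cn\kappa}$ queries of tolerance $e^{-cn\kappa}$ to this oracle has risk at least $\frac12-e^{-cn\kappa}$, with probability $1-o(1)$ over the target and its own coins.*

**Corollary 3 (The threshold).** *Let $m=n$, and consider sources with correct labels, $|p-1|\le1/3$ and $\chi^2\le\kappa_n$. If $\kappa_n=O((\log n)/n)$, random automata are learnable to any risk $\epsilon$ in time polynomial in $n$ and $1/\epsilon$. If $n\kappa_n/\log n\to\infty$, they cannot be weakly learned with polynomially many statistical queries of inverse-polynomial tolerance.*

*Under the constraint $|p-1|\le n^{-\alpha}$, with $\alpha>0$ fixed, the first conclusion holds for $\alpha\ge1/2$ and the second for $\alpha<1/2$.*

The positive parts follow from Theorem 1. For the negative parts, use Theorem 2 with $n\kappa=\min(n\kappa_n,n^{1/9})$, or with $n\kappa$ a sufficiently small power of $n$.

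**Where $n\kappa$ comes from.** The last $l$ letters explain about a fraction $l/n$ of the label's variance. A supplier with budget $\kappa$ can therefore cancel what is visible in about $n\kappa$ letters. The difficulty in Theorem 2 is that the cancellation must not show in the distribution of the words.

The difficulty in Theorem 1 is that a somewhat longer window predicts the label only weakly. Accurate prediction must follow the state through many windows, and the supplier may interfere with each one. Our learner reads the word backwards and discards a subspace of functions at each step. The discarded subspaces are mutually orthogonal, so the supplier's budget is charged only once over the whole word.

## 2. What a block of letters reveals about the state

Put $T_ag(x)=g(f_a(x))$, $T_w=T_{w_1}\cdots T_{w_k}$ and $P=(T_0+T_1)/2$. Let $Q$ be the kernel of two distinct states that read the same fair letter, killed when they meet. It acts on ordered pairs.

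The following facts are essentially contained in [5]. Appendix A gives a short proof.

**Proposition 4.** *With probability $1-o(1)$, the table has a stationary law $\pi$ with*

$$\max_x\|P^t(x,\cdot)-\pi\|_1\le ne^{-t/15}\quad(t\ge0),\qquad \|\pi\|_2\le \frac{2\log n}{\sqrt n},\tag{1}$$

*and there are a rank-one matrix $\Pi$ and a number $\rho=1-(1+o(1))/n$ with*

$$\|uQ^t-\rho^tu\Pi\|_1\le n^3e^{-t/18}\qquad(\|u\|_2\le1,\ t\ge6\log n).\tag{2}$$

*For each prescribed integer $r\in[100\log n,n^{1/9}]$, with probability $1-o(1)$ over the target,*

$$\mathbb E_{|v|=r}(\pi T_v\xi)^2=(1+o(1))\,r/n.\tag{3}$$

Call a table *mixing* if it satisfies (1). Through Section 4, fix a target satisfying (1), (2), and (3) at $r=t_*:=\lceil100\log n\rceil$. Fix an even block length $l\ge200\log n$ and put $\delta=n^4e^{-l/36}$.

Write $L^2(k)$ for the functions of $k$ uniform letters, with tensor products in reading order. In this section $g$ is any map from states to the unit ball of a Euclidean space. Projections act on its coordinates separately.

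A subspace $\mathcal H\subseteq L^2(t)$ is a *$\lambda$-probe at time $t$* if, for every such $g$,

$$\|\operatorname{proj}_{\mathcal H}g(X_t)\|^2\ge\lambda\|g(X_t)\|^2-\delta .$$

Equivalently, the squared distance $d_{\mathcal H}(g)$ from $g(X_t)$ to $\mathcal H$ is at most $(1-\lambda)\|g(X_t)\|^2+\delta$.

These distances evolve under $Q$. For a signed row $u$ on distinct pairs, put

$$\mathcal E_u(g)=\tfrac12\sum_{x\ne x'}u(x,x')\,|g(x)-g(x')|^2,\qquad\text{so that}\quad|\mathcal E_u(g)|\le2\|u\|_1 .$$

Let $\mathcal W\subseteq L^2(t-l)$ contain the constants. Project the indicators $\mathbf 1\{X_{t-l}=x\}$ onto $\mathcal W^\perp$ and let $\Gamma$ be their Gram matrix. Its rows sum to zero and its trace is at most one. Hence the off-diagonal part $u$ of $-\Gamma$ satisfies $\|u\|_2\le1$ and $d_{\mathcal W}(g)=\mathcal E_u(g)$. Apply this to $T_wg$ and average over the last $l$ letters $w$. Pairs that have met contribute nothing, so

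$$d_{\mathcal W\otimes L^2(l)}(g)=\mathcal E_{uQ^l}(g).\tag{4}$$

**Lemma 5 (Short probes).** *For $t\ge2l$, the functions of the last $l$ letters form a $\lambda_0$-probe at time $t$, where $\lambda_0=1-e^{-l/(4n)}$. In particular $1/\lambda_0\le1+4n/l$.*

*Proof.* This is the two-window comparison of [5], applied at lengths $l/2$ and $l$. Let $u_\pi$ be the off-diagonal part of $\pi\otimes\pi$, and put

$$\sigma_k(g)=\mathcal E_{u_\pi Q^k}(g)=\mathbb E_{|w|=k}\operatorname{Var}_{\pi T_w}(g).$$

By (2), for $k'\ge k\ge6\log n$,

$$|\sigma_{k'}(g)-\rho^{k'-k}\sigma_k(g)|\le4n^3e^{-k/18}.\tag{5}$$

Let $d_0$ be the distance (4) when $\mathcal W$ consists of the constants. The corresponding $u$ is the off-diagonal part of the product law of two copies of $X_{t-l}$. By (1),

$$|d_0(g)-\sigma_l(g)|\le4ne^{-l/15},\qquad \sigma_{l/2}(g)\le\|g(X_t)\|^2+ne^{-l/15}.$$

Now apply (5) with $k=l/2$ and $k'=l$, using $\rho^{l/2}\le e^{-l/(4n)}$. The errors sum to at most $\delta$. ∎

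Since $Q$ has only one slow mode, a space of the form (4) misses the same proportion of $d_0(g)$ for every $g$. It is therefore enough to test it on the accepting signs.

**Lemma 6 (Long probes).** *Let $l\le n/10$ and $t\ge2l$. Suppose $\mathcal W\subseteq L^2(t-l)$ contains the constants and $\mathcal H=\mathcal W\otimes L^2(l)$ satisfies $d_{\mathcal H}(\xi)\le1/4$. Then $\mathcal H$ is a $\frac12$-probe at time $t$.*

*Proof.* Let $\nu$ span the row space of $\Pi$, and put $\delta'=2n^3e^{-l/18}$. By (2) and (4) there are scalars $a,a_0$, independent of $g$, such that

$$|d_{\mathcal H}(g)-a\,\mathcal E_\nu(g)|\le\delta',\qquad |d_0(g)-a_0\,\mathcal E_\nu(g)|\le\delta'.$$

All the distances lie in $[0,1]$. Therefore

$$d_{\mathcal H}(g)\,d_0(\xi)\le d_{\mathcal H}(\xi)\,d_0(g)+6\delta'.$$

By (3), $\sigma_{t_*}(\xi)=1-o(1)$. Then (5) gives $d_0(\xi)\ge\rho^l-o(1)\ge1/2$. It follows that

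$$d_{\mathcal H}(g)\le\tfrac12d_0(g)+12\delta'\le\tfrac12\|g(X_t)\|^2+\delta.\qquad∎$$

## 3. Reading the word backwards

Put $J=\max(0,\lfloor m/l\rfloor-2)$ and $t_j=m-jl$. Then $t_j\ge2l$ for $1\le j\le J$, and $t_J<3l$. Suppose that for each $1\le j\le J$ we have a $\lambda$-probe $\mathcal H_j$ at time $t_j$, where $0<\lambda\le1$. Each is given by an orthonormal basis of size at most $2^{9l}$.

The following procedure, the *sweep*, has a precision parameter $\tau$. It submits unit-norm functions $\phi$ of the word and receives numbers meant to approximate $\langle Y,\phi\rangle$. Start from $V_0=L^2(0)=\mathbb R$, and for $j=1,\dots,J$ do the following.

1. Form $U_j=L^2(l)\otimes V_{j-1}$, a space of functions of the last $jl$ letters, with an orthonormal basis.
2. For all basis functions $h$ of $\mathcal H_j$ and $\psi$ of $U_j$, query $h\otimes\psi$. Call the answer $a_{h\psi}$.
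3. Choose $V_j\subseteq U_j$, of dimension at most $\dim\mathcal H_j$, within distance $\tau$ of each function $\sum_\psi a_{h\psi}\psi$.

Finally, query an orthonormal basis of $Z_*=L^2(t_J)\otimes V_J$, and return the function $\widehat Y\in Z_*$ whose coefficients are the answers. There are at most $N=m2^{19l}$ queries.

The spaces $S_j=L^2(t_j)\otimes V_j$ decrease from $S_0=L^2(m)$ to $S_J=Z_*$. Put

$$Z_j=\mathcal H_j\otimes(U_j\ominus V_j)\subseteq S_{j-1}\ominus S_j .$$

Thus $Z_1,\dots,Z_J,Z_*$ are mutually orthogonal. Let $Z$ be their sum.

**Proposition 7 (Error of a sweep).** *Suppose every answer is within $\tau$ of $\langle G,\phi\rangle$ for a single function $G$, which may depend on the run. Then*

$$\|\widehat Y-Y\|^2\le\frac1\lambda\Bigl(2\|\operatorname{proj}_Z(G-Y)\|^2+8N\tau^2+m\delta\Bigr).$$

*Proof.* Fix $j$. Let $g(x)$ be the projection onto $U_j\ominus V_j$ of the function $z\mapsto\xi(f_z(x))$, where $|z|=jl$. It has norm at most one. The projection of $Y$ onto $S_{j-1}\ominus S_j$ is $g(X_{t_j})$, and its projection onto $Z_j$ is $\operatorname{proj}_{\mathcal H_j}g(X_{t_j})$. The probe property gives

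$$\lambda\|\operatorname{proj}_{S_{j-1}\ominus S_j}Y\|^2\le\|\operatorname{proj}_{Z_j}Y\|^2+\delta.$$

Sum over $j$ and add the error inside $Z_*$. Since $\widehat Y\in Z_*$ and $\lambda\le1$, Pythagoras on both sides gives

$$\lambda\|\widehat Y-Y\|^2\le\|\widehat Y-\operatorname{proj}_ZY\|^2+m\delta.\tag{6}$$

For each $h$, the function $\sum_\psi\langle G,h\otimes\psi\rangle\psi$ is within $2\tau\sqrt{\dim U_j}$ of $V_j$. So $\|\operatorname{proj}_{Z_j}G\|^2$ is at most $4\tau^2$ times the number of queries in step $j$. Including the final queries, we get $\|\widehat Y-\operatorname{proj}_ZG\|^2\le4N\tau^2$. Combine this with (6) by the triangle inequality. ∎

**Arithmetic.** In step 3, use Householder QR with each reflection vector rounded to a rational vector. A reflection in a rational vector is rational and exactly orthogonal. This gives exactly orthonormal rational bases of $V_j$ and $U_j\ominus V_j$, in the coordinates of $U_j$, with a bit length that does not grow with $j$. The basis of $V_j$ is evaluated on a word by multiplying $j$ rational matrices. Hence a sweep with answers of polynomial bit length, and evaluation of its output, take time polynomial in $N$ and $\log(1/\tau)$.

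## 4. Learning from a distorted source

Let $l$ be the least even integer above $C_1(n\kappa+\log(nm/\epsilon))$, for a large absolute constant $C_1$. If this exceeds $n/10$, multiply it by $40$. Let $\tau$ be the largest power of two for which

$$12N\tau^2+m\delta\le\epsilon/(100n),$$

and put $\Lambda=(12N/\tau)^2$. The numbers $N$, $1/\tau$ and $\Lambda$ are all at most $2^{O(n\kappa)}(nm/\epsilon)^{O(1)}$.

### 4.1 Removing overweight words

The source gives access to correlations with $G=p(1-2\eta)Y$, since $\mathbb E_D[y\phi(W)]=\langle G,\phi\rangle$. Small Hellinger distance does not bound $p$, so $G$ need not be close to $Y$ in $L^2$. We correct this with the spectral filter of robust statistics [6, 7, 11].

Split $p=p_0+p_1$ with $p_0=\min(p,2)$. Then $|p_0-1|\le3|\sqrt p-1|$ and $p_1\le2(\sqrt p-1)^2$. In particular $\mathbb Ep_1\le2\kappa$, and

$$\mathbb E_D\,b\le2\,\mathbb Eb+2\kappa\qquad\text{whenever }0\le b\le1.\tag{7}$$

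A *filtered sweep* maintains a weight $\omega(W)\in[0,1]$, initially one, and repeats the following round.

Run the sweep. Answer each query $\phi$ by estimating $\mathbb E_D[\omega y\phi]$ to within $\tau/2$, after clipping $\phi$ to $[-\sqrt\Lambda,\sqrt\Lambda]$. Let $B$ be the set of words on which the sum of $\phi^2$ over all queries exceeds $\Lambda$. Its uniform measure is at most $N/\Lambda$.

Each summand of $Z$ lies in the span of the orthonormal queries made at its step. So a unit function $F\in Z$ is a combination of queries with a unit coefficient vector, and $F^2\le\Lambda$ off $B$. Now make two tests.

- Estimate $\mathbb E_D[\omega\mathbf 1_B]$ to within $N/\Lambda$. If the estimate exceeds $5N/\Lambda$, put $b=\mathbf 1_B$.
- Otherwise estimate the quadratic form $F\mapsto\mathbb E_D[\omega\mathbf 1_{B^c}F^2]$ on $Z$ to within $1$ in operator norm. If the estimate has an eigenvalue above $6$, take a unit $F$ with estimated value above $5$ and put $b=\mathbf 1_{B^c}F^2/\Lambda$.

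If either test produces $b$, replace $\omega$ by $\omega(1-b)$ and begin a new round. Otherwise return $\widehat Y$.

**Lemma 8.** *If all estimates have their stated accuracy, a filtered sweep with $\lambda$-probes stops within $\Lambda$ rounds, and*

$$\|\widehat Y-Y\|^2\le\frac1\lambda\Bigl(576\kappa+\frac{\epsilon}{100n}\Bigr).$$

*Proof.* In either test, $0\le b\le1$ and $\mathbb E_D[\omega b]\ge4\max(\mathbb Eb,1/\Lambda)$. Each update lowers $\mathbb E_D\,\omega$ by at least $4/\Lambda$, which bounds the number of rounds. Each update also preserves the inequality $\mathbb E_D(1-\omega)\ge4\,\mathbb E(1-\omega)$. Together with (7), this gives $\mathbb E(1-\omega)\le\kappa$.

In the last round put $\widetilde\omega=\omega\mathbf 1_{B^c}$. No clipping occurs off $B$, and $B$ contributes at most $\sqrt\Lambda\cdot6N/\Lambda=\tau/2$ to an answer. So all answers are within $\tau$ of the correlations with $\widetilde\omega G$.

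We bound the two parts of $\widetilde\omega G$ separately. First,

$$\|\widetilde\omega p_0(1-2\eta)Y-Y\|\le\|1-\widetilde\omega\|+\|p_0-1\|+4\|\eta\|\le\sqrt{\kappa+N/\Lambda}+7\sqrt\kappa .$$

Second, for a unit $F\in Z$, Cauchy–Schwarz and the second test give

$$|\langle\widetilde\omega p_1(1-2\eta)Y,F\rangle|\le(\mathbb Ep_1)^{1/2}\bigl(\mathbb E_D[\widetilde\omega F^2]\bigr)^{1/2}\le\sqrt{14\kappa}.$$

Thus $\|\operatorname{proj}_Z(\widetilde\omega G-Y)\|\le12\sqrt\kappa+\tau$. Apply Proposition 7. ∎

### 4.2 Turning a rough predictor into probes

Short probes amplify the distortion by about $n/l$. We remove this factor by using a rough predictor to construct $\frac12$-probes at every time. If $l\ge4n$, Lemma 5 already supplies them. Assume therefore that $l\le n/10$.

Run a filtered sweep with short probes. For large $C_1$, Lemma 8 gives an output $\widehat Y_0$ with $\|\widehat Y_0-Y\|^2\le1/5$. By storing the current unfinished block in the matrix index, we can write

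$$\widehat Y_0(w)=A_1(w_1)\cdots A_m(w_m)$$

with rational matrices having at most $2^{3l}$ rows and columns.

Fix $t=t_j$ and put $k=t-2l$. Let $\mathcal M\subseteq L^2(k)$ be spanned by the constant function and the entries of

$$v\longmapsto A_{m-l-k+1}(v_1)\cdots A_{m-l}(v_k).$$

Define $\mathcal H_j=L^2(l)\otimes\mathcal M\otimes L^2(l)$, which has dimension at most $2^{9l}$. In effect we move the end of the rough predictor back to time $t$.

**Lemma 9.** *The space $\mathcal H_j$ is a $\frac12$-probe at time $t_j$.*

*Proof.* Let $e(x)\in[0,1]$ be the squared distance from $z\mapsto\xi(f_z(x))$, where $|z|=k+l$, to $\mathcal M\otimes L^2(l)$. Then $d_{\mathcal H_j}(\xi)=\mathbb Ee(X_l)$.

Fixing the first $m-l-k$ letters of $\widehat Y_0$ leaves a function in $\mathcal M\otimes L^2(l)$. Hence

$$\mathbb Ee(X_{m-l-k})\le\|\widehat Y_0-Y\|^2\le1/5 .$$

Since $m-l-k\ge l$, the laws of $X_l$ and $X_{m-l-k}$ are both within $ne^{-l/15}$ of $\pi$. So $d_{\mathcal H_j}(\xi)\le1/4$, and Lemma 6 applies. ∎

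The Gram matrix of the generators of $\mathcal M$ is computed exactly from products of the matrices $\mathbb E_aA_i(a)$ and $\mathbb E_a[A_i(a)\otimes A_i(a)]$. Gram–Schmidt then gives an orthogonal rational basis. Its normalizing square roots need only polynomially many bits, since their rounding can be counted as estimation error. The filter functions stay rational if $F$ is taken proportional to a rational function.

> **Algorithm 1. Learning from a distorted source.**
>
> 1. If $l\ge4n$, take the short probes. Otherwise run a filtered sweep with short probes, and build the probes of Lemma 9 from its output.
> 2. Run a filtered sweep with the probes from step 1.
> 3. Predict the sign of the resulting function.

### 4.3 Proof of Theorem 1

Every estimate is a mean of a function bounded by $\Lambda$. The number of estimates, their inverse accuracies and the cost of evaluating the functions are polynomial in $\Lambda$. Use fresh examples for each estimate and cap the number of rounds at $\Lambda$. Hoeffding's inequality and a union bound make all estimates accurate with probability at least $1-\gamma$, within the stated time.

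Lemma 8 with $\lambda=1/2$ gives $\|\widehat Y-Y\|^2\le1152\kappa+\epsilon/50$. A sign error costs at least one in squared loss. Thus (7) bounds the risk by $C\kappa+\epsilon$.

Now suppose the labels are correct and $|p-1|\le1/3$. Keep the $\frac12$-probes and iterate on the residual. Let $\overline Y$ be the current output clipped to $[-1,1]$, and put $G'=\overline Y+p(Y-\overline Y)$. Then

$$\langle G',\phi\rangle=\mathbb E[\overline Y\phi]+\mathbb E_D[(y-\overline Y)\phi].$$

The learner estimates the first term on uniform words of its own and the second on examples. Since $|G'|\le4$, clipping a unit $\phi$ at $\sqrt\Lambda$ changes the correlation by at most $4/\sqrt\Lambda\le\tau/2$. No filter is needed.

We have $G'-Y=(p-1)(Y-\overline Y)$. By Proposition 7, a new sweep has squared error at most

$$\tfrac49\|\overline Y-Y\|^2+\epsilon/50 .$$

After $O(\log(1/\epsilon))$ sweeps the squared error is at most $\epsilon/2$, and the risk is at most $\epsilon$. ∎

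Lemmas 5 and 8 use no property of $\xi$. For an arbitrary accepting set, replace $n\kappa$ by $n\kappa/\epsilon$ in the choice of $l$ and run one filtered sweep with short probes. This gives the extension stated after Theorem 1.

## 5. Hiding the automaton by reweighting

Let $r$ be the largest odd integer at most $n\kappa/8$. Define

$$M_j=\mathbb E[Y\mid\text{the last }jr\text{ letters}],\qquad c_0=1,\qquad c_j=M_1M_2\cdots M_j .$$

The reweighting $1-YM_1$ cancels the correlation of the label with the last $r$ letters. However, it puts the term $-M_1M_2$ into the law of the last $2r$ letters, where a learner could detect it. We cancel that term as well, and continue:

$$p=\sum_{j=0}^{r-1}(-Y)^jc_j=1-YM_1+M_1M_2-YM_1M_2M_3+\cdots.\tag{8}$$

Given the target, this density can be computed in polynomial time. Its analysis uses two estimates proved in Appendix A.

**Lemma 10 (Small suffix means).** *Under the hypotheses of Theorem 2, with probability $1-o(1)$ the table is mixing and*

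$$\mathbb EM_1^2\le\frac{2r}n,\qquad \max|M_1|\le\frac{Cr^2\log n}{\sqrt n},\qquad \max_{j\le r}\max|M_j|\le\frac12 .$$

For two tables, the *product chain* on $[n]^2$ feeds the same fair letter to both.

**Lemma 11 (Two independent tables).** *For two independent tables, the following holds except with probability $e^{-\sqrt n/4}$. If both tables are mixing, then for every $t$, any two initial laws are within $\ell^1$ distance $ne^{-t/700}$ after $t$ steps of the product chain.*

**Proof of Theorem 2.** Call a target *good* if it satisfies Lemma 10. Use (8) on good targets and $p=1$ on the others.

*The density.* On a good target, $|p-1|\le2|M_1|\le1$. This gives $p\ge0$, the pointwise bound, and $\mathbb E(p-1)^2\le8r/n\le\kappa$.

Let $\mathbb E_0$ refer to a uniform word with an independent fair label $y$. Relative to this law, a correctly labeled example has density

$$p\,(1+yY)=(1+yY)\sum_{j<r}(-y)^jc_j .$$

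In the $j$th term, write $1+yY=(1+yM_{j+1})+y(Y-M_{j+1})$. The first parts telescope, since

$$(-y)^jc_j(1+yM_{j+1})=(-y)^jc_j-(-y)^{j+1}c_{j+1}.$$

As $r$ is odd, we obtain

$$p\,(1+yY)=1+yc_r+\Phi,\qquad \Phi=y\sum_{j<r}(-y)^j\Delta_j,\qquad\Delta_j=c_j(Y-M_{j+1}).\tag{9}$$

Each $\Delta_j$ has mean zero, so (9) shows that $\mathbb Ep=1$ exactly. Also $|c_r|\le2^{-r}$ and $|\Phi|\le3$. Set $\Phi=0$ on targets that are not good.

*Two targets are almost orthogonal.* Take two good targets whose product chain satisfies the bound of Lemma 11. Mark the quantities of the second with primes, and let $i\le j<r$.

The functions $c_j$, $c_i'$ and $M'_{i+1}$ depend only on the last $(j+1)r$ letters. Given those letters, $Y-M_{j+1}$ has mean zero. Therefore

$$\mathbb E[\Delta_j\Delta'_i]=\mathbb E\bigl[c_jc'_i\,(YY'-M_{j+1}M'_{j+1})\bigr].$$

Condition on the last $jr$ letters $v$, which fixes $c_jc'_i$. Both $\mathbb E[YY'\mid v]$ and $\mathbb E[M_{j+1}M'_{j+1}\mid v]$ are expectations of

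$$(x,x')\longmapsto\xi(f_v(x))\,\xi'(f'_v(x'))$$

after $r$ steps of the product chain. In the first, the chain starts from the joint law of the two states at time $m-(j+1)r$. In the second, it starts from the product of their marginals.

Hence $|\mathbb E[\Delta_j\Delta_i']|\le ne^{-r/700}$. The case $i>j$ is symmetric, so $|\mathbb E_0[\Phi\Phi']|\le r^2ne^{-r/700}$.

*Queries.* Put $\theta=e^{-r/5600}$, and write $\mathbf E$ for expectation over independent targets. When the constant $C$ in the theorem is large enough,

$$\mathbf E\bigl(\mathbb E_0[\Phi\Phi']\bigr)^2\le r^4n^2e^{-r/350}+81e^{-\sqrt n/4}\le\theta^8 .$$

The left side is the squared norm of $\mathbf E[\Phi\otimes\Phi]$. For a fixed query $\phi$, pairing this tensor with $\phi\otimes\phi$ gives $\mathbf E(\mathbb E_0[\Phi\phi])^2\le\theta^4$. So $|\mathbb E_0[\Phi\phi]|>\theta/2$ with probability at most $4\theta^2$. On all other good targets, (9) shows that $\mathbb E_0\phi$ is within $\theta$ of the true answer.

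Let the oracle return $\mathbb E_0\phi$ whenever this is within $\theta$ of the true answer, and the true answer otherwise. Fix the learner's coins and run it on the answers $\mathbb E_0\phi$. Its queries and its predictor $\widehat f$ are then independent of the target.

If it makes at most $1/\theta$ queries, take a union bound over these and the extra query $y\widehat f(W)$. Except with probability $8\theta+o(1)$, the real run coincides with this one and $|\mathbb E_D[Y\widehat f]|\le\theta$. The risk is then at least $(1-\theta)/2$. Choose $c$ so that $\theta\le e^{-cn\kappa}$. ∎

## 6. Related work

**Random automata.** Angluin and Chen [1] learn from uniform words when the final state is revealed. Cheng [5] needs only the acceptance bit, and is the closest earlier work. We take from that paper the single slow mode of the pair kernel, the common-suffix collision formula, the comparison of two windows, and the use of fiber bounds and of concentration under table edits. Our learner does not extract products of tests or reconstruct states. It returns the sign of a matrix product. Its exceptional set of targets has probability $o(1)$, whereas [5] obtains $o(n^{-\beta})$ for exactly uniform words.

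**Statistical queries.** The hard distributions of Angluin et al. [2] are built to embed a parity in the automaton. Those of Theorem 2 give every word $1+o(1)$ times its uniform probability. The passage from near-orthogonality to query bounds is standard [4, 8]. Giapitzakis et al. [10] use the mixing of two automata under a common word for this purpose, in a family of permutation semiautomata over large alphabets.

**Sweeps and filters.** Nested projections with additive squared errors underlie the tensor-train SVD of Oseledets [15]. Related procedures estimate distributions from sketches [12] and learn matrix product states agnostically from quantum copies [3]. In Proposition 7, the probe inequality replaces access to the full tensor. The filter follows [6, 7, 11], with a restart after each update because our features depend on the data.

## 7. Discussion and open problems

Our bounds match up to the constant in the exponent for $C\log n\le n\kappa\le n^{1/9}$. The lower bound concerns statistical queries only. We do not know how far beyond this range the cost keeps growing like $2^{\Theta(n\kappa)}$ when labels are correct.

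The threshold is the same in squared Hellinger distance, Kullback–Leibler divergence and $\chi^2$. In total variation a gap remains. Our theorems give efficient learning, to vanishing error, at distance $O((\log n)/n)$ and hardness at distance $\omega(\sqrt{(\log n)/n})$. Which is the true scale when the supplier concentrates its changes on a small set of words?

## Appendix A. Estimates for the random table

### A.1 Collisions

Reveal starting states first, and then table cells as the walks read them. A draw is a *return* if it produces a state already seen. For a bounded number of walks of length $t$, the probability of at least $k$ returns is $O(t^{2k}/n^k)$ for fixed $k$. Components and cycles below refer to the undirected multigraph of revealed states and arcs. Let $s(w,w')$ be the length of the longest common suffix of two words.

**Lemma 12.** *Let $h\in\{1,2\}$, and let all words have length $t$, where $1\le t\le n^{1/8}$. Put $\varepsilon_h=t^{2h+2}/n^{h+1}$.*

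*(a) For fixed words $w_i,w_i'$ and independent uniform states $x_i,x'_i$, the probability that $f_{w_i}(x_i)=f_{w_i'}(x_i')$ for all $i\le h$ is*

$$n^{-h}\prod_{i\le h}\bigl(1+s(w_i,w_i')\bigr)+O(\varepsilon_h).$$

*The same holds if the $h$ common endpoints must be distinct.*

*(b) For $w\ne w'$ and fixed distinct states $x_1,\dots,x_h$, the probability that $f_w(x_i)=f_{w'}(x_i)$ for all $i$, with $h$ distinct endpoints, is at most $n^{-h}(1+s(w,w'))^h+O(\varepsilon_h)$.*

*Proof.* In both parts, more than $h$ returns cost $O(\varepsilon_h)$.

(a) The number of vertices minus the number of arcs is $2h$ minus the number of returns. The event leaves at most $h$ components. With at most $h$ returns, the graph must therefore be a forest with one component for each pair.

In a tree, two directed walks with the same length and endpoint are disjoint until they join at a common time, and they then use the same arcs. So pair $i$ joins with $j_i\le s(w_i,w'_i)$ letters left. Each choice of the $j_i$ has probability $n^{-h}(1-O(t^2/n))$, because $h$ draws take prescribed values and all others are new.

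(b) The two walks from $x_i$ are different and have the same endpoints, so their union contains a cycle. The number of vertices minus the number of arcs is now $h$ minus the number of returns. With at most $h$ returns, every component has exactly one cycle.

This cycle is not directed. Otherwise a directed walk would be determined by its endpoints and its number of turns around the cycle, hence by its endpoints and length. So the two walks from $x_i$ are simple paths. They separate after the longest common prefix of $w,w'$, follow the two sides of the cycle, and rejoin with $j_i\le s(w,w')$ letters left.

If $x_1$ and $x_2$ were in one component, the common prefix would send both to the unique source of its cycle. Their endpoints would then agree, which is excluded. The components are therefore disjoint, and each choice of the $j_i$ has probability at most $n^{-h}$. ∎

### A.2 Proof of Proposition 4

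Put $R=\lceil4\log_2n\rceil\le6\log n$. Let $\Psi$ be the product-chain kernel of two independent tables. For $K\in\{P^R,Q^R,\Psi^R\}$, let $\bar k$ be its average row and $\overline K=\mathbf 1\bar k$. We claim that, with probability $1-o(1)$,

$$\|K-\overline K\|_F\le n^{-2/5},\qquad\|K\|_F\le\log n.\tag{10}$$

If $K$ has $d$ rows, then $\|K\|_F^2=d\alpha$ and $\|K-\overline K\|_F^2=d(\alpha-\beta)$. Here $\alpha$ is the probability that two copies of the chain, driven by independent words $w,w'$ from the same uniform start, end alive at the same point. The probability $\beta$ is defined likewise with independent uniform starts.

Take $h=1$ for $P$ and $h=2$ otherwise, so $d\le n^h$. Fix $w\ne w'$ and average over the tables. Lemma 12 bounds $\alpha$ above and $\beta$ below by $n^{-h}(1+s(w,w'))^h$, up to $O(R^6/n^{h+1})$. For $\Psi$, square the estimates for one table. For $Q$, conditioning on distinct starts only increases the probability in part (a).

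The event $w=w'$ has probability at most $n^{-4}$, and $\mathbb E(1+s(w,w'))^2\le6$. Thus $\|K-\overline K\|_F^2$ has mean $O(R^6/n)$ and $\|K\|_F^2$ has mean $O(1)$. Markov's inequality proves (10).

**One walk.** A row of sum zero is annihilated by $\overline K$. So $P^R$ contracts such rows by $n^{-2/5}$ in $\ell^2$, and

$$\|P^t(x,\cdot)-\pi\|_1\le\sqrt{2n}\;n^{-2\lfloor t/R\rfloor/5}\le ne^{-t/15}.$$

Also $\pi=\bar k+\pi(K-\overline K)$ and $\|\bar k\|_2\le n^{-1/2}\log n$. This proves (1).

**Two walks.** Let $q_t$ be the probability, given the table, that two independent uniform states meet within $t$ common letters. By Lemma 12(a), $nq_t$ has mean $1+t+O(t^4/n)$ and variance $O(t^6/n)$. Hence $nq_t=1+t+o(1)$ at $t=R,t_*,t_*+1$, with probability $1-o(1)$.

For $K=Q^R$ it follows that $\bar k\mathbf 1=1-O(R/n)$. By (10), $K$ is within $O(n^{-2/5})$ of the rank-one idempotent $\Pi_0=\overline K/(\bar k\mathbf 1)$, which has norm $O(\log n)$. On the circle $|z-1|=1/2$, the resolvent

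$$(z-\Pi_0)^{-1}=\frac{I-\Pi_0}z+\frac{\Pi_0}{z-1}$$

has norm $O(\log n)$. A Neumann series shows that the spectral projection $\Pi$ of $K$ inside this circle has rank one and is within $O(n^{-2/5}\log^2n)$ of $\Pi_0$. Consequently

$$\|K(I-\Pi)\|=\|(K-\Pi)(I-\Pi)\|\le n^{-1/3}.$$

Since $\Pi$ commutes with $Q$, we have $Q\Pi=\rho\Pi$, where $\rho\in(0,1]$ is the Perron root. Every power of $Q$ has norm at most $n$, and passing from $\ell^2$ to $\ell^1$ costs another factor $n$. The left side of (2) is therefore at most $n^{2-\lfloor t/R\rfloor/3}\le n^3e^{-t/18}$.

Apply (2) to the constant row $n^{-2}$. It gives $1-q_{t_*+1}=\rho(1-q_{t_*})+o(1/n)$, so $n(1-\rho)\to1$.

**Suffix energy.** Let $\mu$ be the uniform row and put $E=\mathbb E_{|v|=r}(\mu P^rT_v\xi)^2$. On mixing tables this differs from the left side of (3) by $o(1/n)$.

Averaging over signs turns $E$ into a collision probability for two words $uv,u'v$, where $u,u',v$ are independent of length $r$. By Lemma 12(a), $nE$ has mean $r+O(1)$.

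The square $E^2$ involves four endpoints. The mean of their sign product is at most the sum of the indicators of the three possible pairings. By Lemma 12(a), the pairing within the two factors contributes $(r+O(1))^2/n^2$. The other two pair independent words and contribute $O(n^{-2})$. Thus $nE$ has variance $O(r)$, and Chebyshev's inequality proves (3). ∎

### A.3 Proof of Lemma 10

On the suffix $v$ we have $M_j=\nu_jT_v\xi$, where $\nu_j$ is the law of $X_{m-jr}$. For $j\le r$, $m-jr\ge n^{1/4}/2$. So (1) and (3) give $\mathbb EM_1^2\le2r/n$ and $\|\nu_j\|_2\le3n^{-1/2}\log n$.

Take $\ell\in\{r,r^2\}$ and a word of length at most $\ell$. Merging $\ell$ prescribed distinct states requires $\ell-1$ returns among at most $\ell^2$ draws. Each has conditional probability at most $2\ell^2/n$. The expected number of merged $\ell$-sets is therefore at most

$$\binom n\ell\binom{\ell^2}{\ell-1}\Bigl(\frac{2\ell^2}n\Bigr)^{\ell-1}\le n(30\ell^2)^\ell .$$

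A fiber of size $3000\ell^3$ contains at least $(3000\ell^2)^\ell$ such sets, so it occurs with probability at most $n100^{-\ell}$. A union bound over fewer than $2^{\ell+1}$ words excludes all such fibers. Cauchy–Schwarz on each fiber then gives

$$\|\nu_jT_v\|_2^2\le3000\ell^3\|\nu_j\|_2^2\qquad(|v|=jr\le\ell).$$

Given the table, Hoeffding's inequality bounds the probability of $|\nu_jT_v\xi|>2\sqrt\ell\,\|\nu_jT_v\|_2$ by $2e^{-2\ell}$. Another union bound gives $|M_j|=O(\ell^2n^{-1/2}\log n)$ everywhere, whenever $jr\le\ell$. The choice $\ell=r$ bounds $M_1$. The choice $\ell=r^2\le n^{2/9}$ makes every $M_j$ with $j\le r$ uniformly $o(1)$. ∎

### A.4 Proof of Lemma 11

Let $\mathcal S$ be the set of pairs of tables for which $\Psi^R$ satisfies (10). For such a pair, any two rows of $\Psi^{6R}$ are within $1/n$ in $\ell^1$.

The Hamming distance to $\mathcal S$ is a $1$-Lipschitz function of $4n$ independent cells. By McDiarmid's inequality [14], it deviates from its mean by $a$ in a given direction with probability at most $e^{-a^2/(2n)}$. It vanishes with probability at least $1/2$, so its mean is $O(\sqrt n)$. It therefore exceeds $n^{3/4}$ with probability at most $e^{-\sqrt n/4}$.

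Now take two mixing tables that differ from a pair in $\mathcal S$ in at most $n^{3/4}$ cells. Run their product chain from any point for $\lceil30\log n\rceil$ steps. By (1), from then on each coordinate has law within $1/n$ of its stationary law. By Cauchy–Schwarz, the states with a changed cell have stationary mass at most $2n^{-1/8}\log n$.

During the next $6R$ steps, the chain thus reads a changed cell with probability $O(n^{-1/8}\log^2n)$. Otherwise it agrees with the chain of the pair in $\mathcal S$ started from the same point. So for $t_0=\lceil30\log n\rceil+6R\le70\log n$, any two rows of $\Psi^{t_0}$ are within total variation distance $n^{-1/10}$.

The largest such distance is submultiplicative in time. The $\ell^1$ distance after $t$ steps is therefore at most $2n^{-\lfloor t/t_0\rfloor/10}\le ne^{-t/700}$. ∎

## References

1. D. Angluin and D. Chen. Learning a random DFA from uniform strings and state information. *ALT*, 2015.
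2. D. Angluin, D. Eisenstat, L. Kontorovich and L. Reyzin. Lower bounds on learning random structures with statistical queries. *ALT*, 2010.
3. A. Bakshi et al. Learning the closest product state. arXiv:2411.04283.
4. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
5. Y. Cheng. Polynomial-time learning of random automata from one label per word. arXiv:2611.32959, 2026.
6. I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.
7. I. Diakonikolas, D. Kane and A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.
8. V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM*, 2017.
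9. B. Fish and L. Reyzin. Open problem: Meeting times for learning random automata. *COLT*, 2017.
10. G. Giapitzakis, K. Fountoulakis, E. Nichani and J. D. Lee. On the statistical query complexity of learning semiautomata: a random walk approach. arXiv:2510.04115.
11. S. Goel, A. Shetty, K. Stavropoulos and A. Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. *NeurIPS*, 2024.
12. Y. Hur, J. G. Hoskins, M. Lindsey, E. M. Stoudenmire and Y. Khoo. Generative modeling via tensor train sketching. arXiv:2202.11788.
13. M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
14. C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
15. I. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
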